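\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\B}{\mathbf{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\noindent {\bf\large An exact comparison theorem for the law of large numbers in Banach spaces}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $S_n$ be the sum of $n$ independent copies of a random variable $X$ with values in a nonzero real separable Banach space $\B$, and let $\{a_n\}$ be any positive nondecreasing sequence tending to infinity. We prove that $\sum_n\PP(\|X\|>a_n)<\infty$ implies $S_n/a_n\to0$ almost surely for all symmetric $X$ if and only if there is $p\in[1,2)$ such that $\B$ is of Rademacher type $p$ and $a_n/n^{1/p}$ is nondecreasing up to a constant factor. We give a parallel characterization of the weak law under the condition $n\PP(\|X\|>a_n)\to0$. Li and Liang showed that these laws pass from $\{a_n\}$ to $\{b_n\}$ when $b_n/a_n$ is nondecreasing. We find the necessary and sufficient condition for either law with $\{a_n\}$ to imply either law with $\{b_n\}$ in all such spaces. Finally, assuming that some nonzero symmetric variable obeys the law in question, we determine when its validity for symmetric $X$ depends only on the distribution of $\|X\|$. Outside the cases just characterized, this happens exactly in finite-dimensional spaces for the strong law, and exactly in isomorphs of Hilbert spaces for the weak law.

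\vskip 0.3cm

\noindent {\bf Running Head}: Exact comparison of laws of large numbers

\section{Introduction and the main results}

Throughout, $(\B,\|\cdot\|)$ is a real separable Banach space different from $\{0\}$. For a $\B$-valued random variable $X$ with independent copies $X_1,X_2,\dots$, we write $S_n=S_n(X)=X_1+\dots+X_n$. A {\it norming sequence} is a positive nondecreasing sequence $a=\{a_n;\,n\ge1\}$ with $a_n\to\infty$. A symmetric $X$ {\it obeys the weak law of large numbers (WLLN) for $a$} if $S_n/a_n\to0$ in probability, and {\it the strong law (SLLN) for $a$} if $S_n/a_n\to0$ almost surely (a.s.). The classical tail conditions attached to these two laws are, respectively,
\begin{equation}\label{tw}
\lim_{n\to\infty}n\PP(\|X\|>a_n)=0
\end{equation}
and
\begin{equation}\label{ts}
\sum_{n=1}^\infty\PP(\|X\|>a_n)<\infty .
\end{equation}
We say that $\B$ has {\it property $\cW(a)$} if every symmetric $X$ with \eqref{tw} obeys the WLLN for $a$, and {\it property $\cS(a)$} if every symmetric $X$ with \eqref{ts} obeys the SLLN for $a$.

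For $a_n=n^{1/p}$ these properties are well understood. Let $R,R_1,R_2,\dots$ be independent symmetric random signs, independent of any variables that they multiply. For $1\le p\le2$, the space $\B$ is of {\it Rademacher type $p$} if $\E\|\sum R_ix_i\|^p\le C\sum\|x_i\|^p$ for some $C$ and all finite families $\{x_i\}$ in $\B$. Every space is of Rademacher type $1$, and we put
\[
p(\B)=\sup\{p\in[1,2]:\ \B\mbox{ is of Rademacher type }p\}.
\]
By Maurey and Pisier (1976), $\B$ is of {\it stable type} $p\in[1,2)$ exactly when $p<p(\B)$, and the reader may take this as the definition.

\vskip 0.3cm

\noindent {\bf Theorem A}.~(de Acosta (1981)). {\it For $1\le p<2$, the space $\B$ is of Rademacher type $p$ if and only if $S_n/n^{1/p}\to0$ a.s.\ whenever $\E\|X\|^p<\infty$ and $\E X=0$.}

\vskip 0.3cm

\noindent {\bf Theorem B}.~(Marcus and Woyczy\'nski (1979)). {\it For $1\le p<2$, the space $\B$ is of stable type $p$ if and only if it has property $\cW(\{n^{1/p}\})$.}

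\vskip 0.3cm

More general normings were treated on the line by Feller (1946) and Klass and Teicher (1977), and in spaces of Rademacher type $p$ by Adler, Rosalsky, and Taylor (1989). The work closest to ours is the following comparison theorem.

\vskip 0.3cm

\noindent {\bf Theorem C}.~(Li and Liang (2015); Li, Liang, and Rosalsky (2017a, b)). {\it Let $a$ and $b$ be increasing norming sequences with $b_n/a_n$ nondecreasing. If the WLLN for $a$ is equivalent to \eqref{tw} for all symmetric $X$, then $\B$ has $\cW(b)$. If $\B$ has $\cS(a)$, then it has $\cS(b)$.}

\vskip 0.3cm

\noindent These authors in fact obtain for $b$ the alternatives in Theorems 1.1(iv) and 1.2(iv) below, which do not require symmetry. More recently, Neri (2026) refined Theorem A, for power normings, by characterizing stable type through the variation of $\{S_n/n^{1/p}\}$.

Theorem C leaves three questions. Which pairs $(\B,a)$ satisfy its hypotheses? What is the exact relation between $a$ and $b$ under which a comparison holds? And when \eqref{tw} or \eqref{ts} is not sufficient, can some other condition on $\|X\|$ take its place? We answer these questions for all norming sequences.

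Let $Q(a)$ be the set of $p>0$ for which there is a constant $C$ with
\begin{equation}\label{G}
a_m\le C(m/n)^{1/p}a_n\qquad\mbox{for all }1\le m\le n .
\end{equation}
Put $q(a)=\inf Q(a)$, with $\inf\emptyset=\infty$; then $1/q(a)$ is the lower Matuszewska index of $a$ (see Bingham, Goldie, and Teugels (1987)). Every $p>q(a)$ belongs to $Q(a)$, so the sets
\[
\Lambda_{\cW}(a)=[1,2)\cap(q(a),\infty)\ \subseteq\ \Lambda_{\cS}(a)=[1,2)\cap Q(a)
\]
differ by at most one point. We write $\gamma_n=n\E(XI\{\|X\|\le a_n\})$.

\begin{theorem}\label{TW}
{\rm (Characterization of the WLLN).} For every norming sequence $a$, the following statements are equivalent.

{\bf (i)} $\B$ has property $\cW(a)$.

{\bf (ii)} $\{S_n/a_n\}$ is bounded in probability for every symmetric $X$ with \eqref{tw}.

{\bf (iii)} $\B$ is of Rademacher type $p$ for some $p\in\Lambda_{\cW}(a)$; that is, $q(a)<p(\B)$.

{\bf (iv)} For every $\B$-valued $X$,
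\[
\frac{S_n-\gamma_n}{a_n}\to0\ \mbox{ in probability}\quad\mbox{or}\quad
\limsup_{n\to\infty}\PP(\|S_n-\gamma_n\|>\lambda a_n)>0\ \ \forall\,\lambda>0,
\]
according as \eqref{tw} holds or fails.
\end{theorem}

\begin{theorem}\label{TS}
{\rm (Characterization of the SLLN).} For every norming sequence $a$, the following statements are equivalent.

{\bf (i)} $\B$ has property $\cS(a)$.

{\bf (ii)} $\sup_n\|S_n\|/a_n<\infty$ a.s.\ for every symmetric $X$ with \eqref{ts}.

{\bf (iii)} $\B$ is of Rademacher type $p$ for some $p\in\Lambda_{\cS}(a)$.

{\bf (iv)} For every $\B$-valued $X$,
\[
\limsup_{n\to\infty}\frac{\|S_n-\gamma_n\|}{a_n}=0\ \mbox{ a.s.}\quad\mbox{or}\quad=\infty\ \mbox{ a.s.},
\]
according as \eqref{ts} holds or fails.
\end{theorem}

\begin{theorem}\label{TC}
{\rm (Exact comparison theorem).} Let $a$ and $b$ be norming sequences, and let each of $\mathcal K$ and $\mathcal L$ stand for $\cW$ or $\cS$. The following statements are equivalent.

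{\bf (i)} Every space $\B$ with property $\mathcal K(a)$ has property $\mathcal L(b)$.

{\bf (ii)} Every space $\ell_p$, $1\le p<2$, with property $\mathcal K(a)$ has property $\mathcal L(b)$.

{\bf (iii)} $\Lambda_{\mathcal K}(a)\subseteq\Lambda_{\mathcal L}(b)$.
\end{theorem}

For the third question, call the WLLN (or SLLN) for $a$ {\it norm-determined in $\B$} if, whenever $X$ and $X^*$ are symmetric and $\|X\|$ and $\|X^*\|$ have the same distribution, both obey the law or neither does. We leave aside the trivial situation in which only $X=0$ obeys it.

\begin{theorem}\label{TN}
{\rm (Norm-determined laws).} Let $a$ be a norming sequence.

{\bf (i)} Suppose that some symmetric $X$, not a.s.\ zero, obeys the WLLN for $a$. Then this law is norm-determined in $\B$ if and only if $\B$ has $\cW(a)$ or $\B$ is isomorphic to a Hilbert space.

{\bf (ii)} Suppose that some symmetric $X$, not a.s.\ zero, obeys the SLLN for $a$. Then this law is norm-determined in $\B$ if and only if $\B$ has $\cS(a)$ or $\B$ is finite-dimensional.
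\end{theorem}

\begin{remark}
If $b_n/a_n$ is nondecreasing, then $Q(a)\subseteq Q(b)$, so Theorems \ref{TW}--\ref{TC} contain Theorem C. But a comparison may also run from a very large norming to a small one. Let $a_n=n^{1/p}h_n$, where $h_n$ is positive, nondecreasing, and constant on each interval $[j!,(j+1)!)$. Then $Q(a)=[p,\infty)$, although $a_n$ may grow faster than any prescribed sequence. For $1\le p<2$, each of our two properties for $a$ is therefore equivalent to the same property for $\{n^{1/p}\}$. For $p=2$ both fail, even on the line.
\end{remark}

\begin{remark}
The implications {\rm (iii)}$\Rightarrow${\rm (iv)} in Theorems \ref{TW} and \ref{TS} are essentially known: apart from the constant in \eqref{G}, they are Corollaries 1.2 and 1.4 of Li and Liang (2015). We include direct proofs. Our contribution is the necessity of {\rm (iii)}, together with Theorems \ref{TC} and \ref{TN}. Theorem \ref{TN}{\rm (i)} is a counterpart, for the WLLN with an arbitrary norming, of the characterization of Hilbert space by the central limit theorem due to Aldous (1976). Part {\rm (ii)} exploits the gap between weak and strong second moments, which is familiar from the law of the iterated logarithm; see Einmahl and Li (2008).
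\end{remark}

Two consequences can be read off from the conditions (iii). For the second, note that $q(a)=p$ when $a$ is regularly varying with index $1/p$, by Potter's bounds.

\begin{corollary}
For every norming sequence $a$, property $\cW(a)$ implies $\cS(a)$. The converse fails in $\B$ for some $a$ if and only if $p(\B)<2$ and $\B$ is of Rademacher type $p(\B)$. If $p(\B)=2$, and in particular if $\B=\mathbb R$, each property is equivalent to $q(a)<2$.
\end{corollary}

\begin{corollary}
Let $a_n=n^{1/p}L(n)$ be a norming sequence, with $1\le p<2$ and $L$ slowly varying. Then $\cW(a)$ is equivalent to stable type $p$. Property $\cS(a)$ is equivalent to Rademacher type $p$ if $\sup_{m\le n}L(m)/L(n)<\infty$, and to stable type $p$ otherwise.
\end{corollary}

The proofs rest on two tools. Section 2 describes a superposition procedure that turns finite configurations of vectors into a single distribution. Section 3 shows that a norming of critical growth, however irregular, forces a Rademacher type inequality. Theorems \ref{TW}--\ref{TC} are proved in Section 4, and Theorem \ref{TN} in Section 5.

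\section{A superposition procedure for symmetric $\B$-valued random variables}

From now on, $a$ is a norming sequence, $e$ is a fixed unit vector of $\B$, and $g,g_1,g_2,\dots$ are independent standard normal variables. We first collect some standard inequalities from Ledoux and Talagrand (1991). Parts (i), (ii), and (iv) are their Theorem 4.4, Proposition 2.3, and Proposition 9.11. Part (iii) is the Paley--Zygmund inequality combined with the equivalence of moments in their Theorem 4.7 and Corollary 3.2.

\begin{lemma}\label{facts}
{\bf (i)} {\rm (Contraction).} If $x_i\in\B$ and $|\alpha_i|\le1$, then
\[
\PP\Big(\Big\|\sum_{i\le n}\alpha_iR_ix_i\Big\|>t\Big)\le2\,\PP\Big(\Big\|\sum_{i\le n}R_ix_i\Big\|>t\Big).
\]

{\bf (ii)} {\rm (L\'evy).} If $X$ is symmetric, then $\PP(\max_{k\le n}\|S_k\|>t)$ and $\PP(\max_{k\le n}\|X_k\|>t)$ are at most $2\PP(\|S_n\|>t)$.

{\bf (iii)} There is an absolute constant $c_0>0$ such that $\PP(\|T\|>\frac12(\E\|T\|^2)^{1/2})\ge c_0$ for every nonzero finite sum $T=\sum R_ix_i$ or $T=\sum g_ix_i$.

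{\bf (iv)} If $\B$ is of Rademacher type $p$, there is a constant $C$ with $\E\|\sum V_i\|^p\le C\sum\E\|V_i\|^p$ for all finite families of independent mean zero variables $V_i$.
\end{lemma}

We also need a case of the Berry--Esseen theorem. Put $\Psi(x)=\PP(|g|>x)$. If $\zeta$ equals each of $\pm1$ with probability $\theta/2$ and is $0$ otherwise, then
\begin{equation}\label{BE}
\PP\big(|S_n(\zeta)|>x\sqrt{n\theta}\big)\ge\Psi(x)-2(n\theta)^{-1/2},\qquad x>0.
\end{equation}

Building one counterexample out of a sequence of finite ones is a classical device in this subject; compare Hoffmann-J{\o}rgensen and Pisier (1976) and Aldous (1976). We use it in the following form. Let $Y_1,Y_2,\dots$ be symmetric, with $\sum_j\PP(Y_j\ne0)\le1$. Take a pair $(J,V)$, with $J\in\{0,1,\dots\}$, such that $V=0$ on $\{J=0\}$ and
\[
\PP(J=j,\,V\in A)=\PP(Y_j\in A\setminus\{0\})\quad\mbox{for $j\ge1$ and Borel sets $A$}.
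\]
We call the symmetric variable $X=RV$ the {\it superposition} of the $Y_j$. Since $XI\{J=j\}$ is distributed as $Y_j$, we identify the two. Then $S_n(X)=\sum_jS_n(Y_j)$ and, for $t\ge0$,
\begin{equation}\label{sup}
\PP(\|X\|>t)=\sum_j\PP(\|Y_j\|>t),\qquad \PP(\|S_n(X)\|>t)\ge\tfrac12\,\PP(\|S_n(Y_j)\|>t).
\end{equation}
The inequality is Lemma \ref{facts}(i), applied conditionally on the copies of $(J,V)$.

Given $x_1,\dots,x_m\in\B$ and an integer $n\ge m$, let $Y(x_1,\dots,x_m;n)$ denote the variable $Rx_U$, where $x_0=0$, $\PP(U=i)=1/n$ for $1\le i\le m$, and $U=0$ otherwise.

\begin{theorem}\label{embed}
Let $X$ be a superposition having $Y=Y(x_1,\dots,x_m;n)$ as one of its components, and suppose that $F=\E\|\sum_{i\le m}R_ix_i\|>0$. Then
\[
\PP(\|S_n(X)\|>F/8)\ge c_0/12 .
\]
\end{theorem}

\begin{proof}
Write $S_n(Y)=\sum_{k\le n}R_kx_{U_k}$ and $D=\{U_1,\dots,U_n\}\setminus\{0\}$. For $A\subseteq\{1,\dots,m\}$ let $f(A)=\E\|\sum_{i\in A}R_ix_i\|$. Each $i\in\{1,\dots,m\}$ lies in $D$ with the same probability $1-(1-1/n)^n\ge1/2$. Jensen's inequality gives $f(D)\le F$ and $\E f(D)\ge F/2$, whence $\PP(f(D)\ge F/4)\ge1/3$.

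Fix $U_1,\dots,U_n$ with $f(D)\ge F/4$, and retain in $S_n(Y)$ one summand for each $i\in D$. By Lemma \ref{facts}(i) and (iii), the conditional probability that $\|S_n(Y)\|>F/8$ is at least $c_0/2$. So the unconditional probability is at least $c_0/6$, and \eqref{sup} completes the proof.
\end{proof}

The SLLN will be tested through the series
\[
\Sigma(X,\epsilon)=\sum_{r=0}^\infty\PP(\|S_{2^r}(X)\|>\epsilon a_{2^r}).
\]
The following standard criterion needs no regularity of $a$.

\begin{lemma}\label{dyadic}
Let $X$ be symmetric. If $\limsup\|S_n\|/a_n<\epsilon$ a.s., then $\Sigma(X,4\epsilon)<\infty$. Moreover, $X$ obeys the SLLN for $a$ if and only if $\Sigma(X,\epsilon)<\infty$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
We use $\PP(\|S_{2n}\|>2t)\le2\PP(\|S_n\|>t)$. Under the first hypothesis, the independent increments $S_{2^r}-S_{2^{r-1}}$ a.s.\ have norm at most $2\epsilon a_{2^r}$ for large $r$. By the Borel--Cantelli lemma, $\sum_r\PP(\|S_{2^{r-1}}\|>2\epsilon a_{2^r})<\infty$, and so $\Sigma(X,4\epsilon)<\infty$. For the remaining implication, L\'evy's inequality gives
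\[
\PP\Big(\max_{n\le2^{r+1}}\|S_n\|>2\epsilon a_{2^r}\Big)\le4\PP(\|S_{2^r}\|>\epsilon a_{2^r}),
\]
and we apply the Borel--Cantelli lemma again.
\end{proof}

\section{Critical norming sequences and Rademacher type}

The first lemma shows that a sequence with $q(a)=p\in Q(a)$ is comparable to a multiple of $n^{1/p}$ on some interval $[k,\lambda k]$, for every $\lambda$ and with constants independent of $\lambda$.

\begin{lemma}\label{flat}
Let $0<p<\infty$ and $q(a)\ge p$. For every integer $\lambda\ge2$ there is an integer $k\ge1$ with
\begin{equation}\label{fl}
a_{\lambda k}<2\lambda^{1/p}a_k .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise, for some $\lambda$, we have $a_{\lambda k}\ge\lambda^{1/q}a_k$ for all $k$, where $q<p$ is defined by $\lambda^{1/q}=2\lambda^{1/p}$. If $\lambda^jm\le n<\lambda^{j+1}m$, then $a_n\ge\lambda^{j/q}a_m\ge(n/(\lambda m))^{1/q}a_m$. Thus $q\in Q(a)$, a contradiction.
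\end{proof}

\begin{lemma}\label{MP}
Let $p=p(\B)$. For every $m$ there are $u_1,\dots,u_m$ in the unit ball of $\B$ such that
\[
\E\Big\|\sum_{i\le m}R_it_iu_i\Big\|\ge\frac12\Big(\sum_{i\le m}|t_i|^p\Big)^{1/p}\quad\mbox{for all real }t_1,\dots,t_m.
\]
\end{lemma}

\begin{proof}
If $p=2$, take $u_i=e$ and use Khintchine's inequality. If $p<2$, then $\B$ is infinite-dimensional. The theorem of Maurey and Pisier (1976) states that it then contains $(1+\epsilon)$-isomorphic copies of $\ell_p^m$ for all $m$ and all $\epsilon>0$.
\end{proof}

\begin{theorem}\label{key}
Suppose that $\{S_n/a_n\}$ is bounded in probability for every symmetric $X$ with \eqref{ts}, and let $p=p(\B)$. Then $p\in Q(a)$. If in addition $q(a)=p$, then $\B$ is of Rademacher type $p$.
\end{theorem}

\begin{proof}
We first show that there is an integer $L\ge2$ such that, for all $m$ and all positive integers $k_1,\dots,k_m$,
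\begin{equation}\label{unif}
\E\Big\|\sum_{i\le m}R_ix_i\Big\|\le L\,a_{L(k_1+\dots+k_m)}\qquad\mbox{whenever }\|x_i\|\le a_{k_i},\ 1\le i\le m.
\end{equation}
If not, choose for each $j\ge1$ a family violating \eqref{unif} with $L=2^j$. Using this family, put $n_j=2^j\sum_ik_i$ and $Y_j=Y(x_1,\dots,x_m;n_j)$. Since $\|x_i\|>a_n$ forces $n<k_i$,
\[
\PP(Y_j\ne0)\le\frac m{n_j}\le2^{-j},\qquad\sum_{n=1}^\infty\PP(\|Y_j\|>a_n)\le\frac1{n_j}\sum_ik_i=2^{-j}.
\]
The superposition $X$ of the $Y_j$ therefore satisfies \eqref{ts}. But Theorem \ref{embed} gives $\PP(\|S_{n_j}(X)\|>2^{j-3}a_{n_j})\ge c_0/12$ for all $j$, contrary to the hypothesis. This proves \eqref{unif}.

Let $k\le n$. If $n\ge Lk$, put $m=\lfloor n/(Lk)\rfloor\ge n/(2Lk)$ and apply \eqref{unif} to $x_i=a_ku_i$, with $u_i$ from Lemma \ref{MP}. We get $m^{1/p}a_k\le2La_n$, and hence
\[
a_k\le2L(2Lk/n)^{1/p}a_n .
\]
For $n<Lk$ this inequality follows from $a_k\le a_n$. So \eqref{G} holds with some constant $C$.

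Now assume $q(a)=p$. Take nonzero $x_1,\dots,x_m\in\B$. After multiplying them by a common factor, we may assume that all $\|x_i\|\ge1$. Put
\[
r_i=\lceil\|x_i\|^p\rceil,\qquad\lambda=L\sum_ir_i\le2L\sum_i\|x_i\|^p,
\]
and choose $k$ satisfying \eqref{fl}. By \eqref{G}, $C^{-1}a_k\|x_i\|\le C^{-1}r_i^{1/p}a_k\le a_{kr_i}$. Thus \eqref{unif} applies to the vectors $C^{-1}a_kx_i$ with $k_i=kr_i$, and yields
\[
\E\Big\|\sum_iR_ix_i\Big\|\le CL\frac{a_{\lambda k}}{a_k}\le2CL(2L)^{1/p}\Big(\sum_i\|x_i\|^p\Big)^{1/p}.
\]
By Kahane's equivalence of moments, $\B$ is of Rademacher type $p$.
\end{proof}

\section{Proofs of Theorems 1.1--1.3}

One preliminary lemma gives the divergence half of both statements (iv).

\begin{lemma}\label{div}
Suppose that $Q(a)\ne\emptyset$, and let $X$ be any $\B$-valued random variable.

{\bf (i)} If $\PP(\|S_n-\gamma_n\|>\lambda a_n)\to0$ for some $\lambda>0$, then \eqref{tw} holds.

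{\bf (ii)} If $\limsup\|S_n-\gamma_n\|/a_n<\infty$ with positive probability, then \eqref{ts} holds.
\end{lemma}

\begin{proof}
Let $\hat X=X-X'$, where $X'$ is an independent copy of $X$. In case (i), $\PP(\|S_n(\hat X)\|>2\lambda a_n)\to0$, and L\'evy's inequality gives $n\PP(\|\hat X\|>2\lambda a_n)\to0$. In case (ii), the zero-one law shows that the upper limit is a.s.\ smaller than some constant $\lambda$. Then a.s.\ $\|\hat X_n\|\le4\lambda a_n$ for large $n$, so $\sum_n\PP(\|\hat X\|>4\lambda a_n)<\infty$.

By \eqref{G} there is an integer $d$ with $a_{dn}\ge(4\lambda+1)a_n$ for all $n$. As soon as $\PP(\|X'\|\le a_n)\ge1/2$, we have
\[
\PP(\|X\|>a_k)\le2\PP(\|\hat X\|>4\lambda a_n)\qquad\mbox{for }dn\le k<d(n+1).
\]
Both assertions follow.
\end{proof}

For the convergence halves we write
\[
\nu=\min\{k\ge1:\|X\|\le a_k\},\qquad X^{(n)}=XI\{\nu\le n\},\qquad T_k(V)=S_k(V)-k\E V .
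\]
Then $\gamma_n=n\E X^{(n)}$, condition \eqref{tw} says that $t\PP(\nu>t)\to0$ as $t\to\infty$, and \eqref{ts} says that $\E\nu<\infty$. For $q\in Q(a)$ there is a constant $C$ with
\begin{equation}\label{tr}
\|X^{(n)}\|\le Ca_n(\nu/n)^{1/q}I\{\nu\le n\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{TW}]
Since $\gamma_n=0$ for symmetric $X$, we have (iv)$\Rightarrow$(i)$\Rightarrow$(ii).

(ii)$\Rightarrow$(iii). The terms in \eqref{ts} are nonincreasing, so \eqref{ts} implies \eqref{tw}. By Theorem \ref{key}, \eqref{G} holds with $p=p(\B)$. We must exclude the possibility $q(a)=p$, so assume it.

Fix $j\ge1$. Let $m$ be an integer so large that $(2^{-j-1}\log m)^{1/p}\ge4Cj$. Choose $k$ satisfying \eqref{fl} with $\lambda=2^jm$, take $u_i$ from Lemma \ref{MP}, and put
\[
n_j=2^jmk,\qquad x_i=a_{k\lfloor m/i\rfloor}u_i\quad(1\le i\le m),\qquad Y_j=Y(x_1,\dots,x_m;n_j).
\]
By \eqref{G}, $a_{k\lfloor m/i\rfloor}\ge C^{-1}(m/(2i))^{1/p}a_k$. Hence
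\begin{equation}\label{big}
\E\Big\|\sum_{i\le m}R_ix_i\Big\|\ge\frac{a_k}{2C}\Big(\frac{m\log m}2\Big)^{1/p}\ge2j(2^jm)^{1/p}a_k\ge ja_{n_j}.
\end{equation}
Also $\PP(Y_j\ne0)\le2^{-j}$. Since $\|x_i\|>a_n$ forces $i<km/n$, we have $n\PP(\|Y_j\|>a_n)\le km/n_j=2^{-j}$ for all $n$, and the left side vanishes for large $n$. By \eqref{sup} and dominated convergence, the superposition $X$ of the $Y_j$ satisfies \eqref{tw}. On the other hand, \eqref{big} and Theorem \ref{embed} give $\PP(\|S_{n_j}(X)\|>ja_{n_j}/8)\ge c_0/12$ for all $j$. This contradicts (ii).

(iii)$\Rightarrow$(iv). By Lemma \ref{div}(i) we need only consider $X$ with \eqref{tw}. Take $p$ as in (iii) and $q\in Q(a)$ with $\alpha=p/q>1$. Lemma \ref{facts}(iv) and \eqref{tr} give
\[
\frac{\E\|T_n(X^{(n)})\|^p}{a_n^p}\le C_1n^{1-\alpha}\E(\nu^\alpha I\{\nu\le n\})\le C_1\alpha\,n^{1-\alpha}\int_0^nt^{\alpha-1}\PP(\nu>t)\,dt\to0 .
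\]
Moreover $S_n-\gamma_n=T_n(X^{(n)})$ outside an event of probability at most $n\PP(\nu>n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TS}]
Again (iv)$\Rightarrow$(i)$\Rightarrow$(ii).

(ii)$\Rightarrow$(iii). By Theorem \ref{key}, $p(\B)\in Q(a)$. If $q(a)<p(\B)$, then (iii) holds because $\Lambda_{\cW}(a)\subseteq\Lambda_{\cS}(a)$. If $q(a)=p(\B)<2$, then (iii) holds with $p=p(\B)$, by the second assertion of Theorem \ref{key}. It remains to exclude the case $q(a)=2\in Q(a)$.

In that case let $C$ be the constant in \eqref{G} for $p=2$. Fix $j\ge1$, put $x=2^{1+j/2}Cj$, and take an integer $\ell$ so large that
\[
2^{1-(\ell-j)/2}\le\Psi(x)/2\qquad\mbox{and}\qquad\ell\,\Psi(x)/2\ge j.
\]
Choose $k$ satisfying \eqref{fl} with $p=2$ and $\lambda=4^\ell$. Put $\theta=2^{-j}/k$, and let $Y_j$ equal each of $\pm a_ke$ with probability $\theta/2$ and $0$ otherwise. Then $\sum_n\PP(\|Y_j\|>a_n)\le k\theta=2^{-j}$. For $2^\ell k\le n\le4^\ell k$ we have $n\theta\ge2^{\ell-j}$ and
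\[
ja_n\le jC\Big(\frac n{\lambda k}\Big)^{1/2}a_{\lambda k}\le2jC\Big(\frac nk\Big)^{1/2}a_k=xa_k\sqrt{n\theta}.
\]
So \eqref{BE} gives $\PP(\|S_n(Y_j)\|>ja_n)\ge\Psi(x)/2$. This range of $n$ contains at least $\ell$ powers of two, and hence $\Sigma(Y_j,j)\ge j$.

The superposition $X$ of the $Y_j$ satisfies \eqref{ts}. By \eqref{sup}, $\Sigma(X,K)\ge j/2$ for all $j\ge K$, so $\Sigma(X,K)=\infty$ for every $K>0$. Lemma \ref{dyadic} and the zero-one law give $\limsup\|S_n\|/a_n=\infty$ a.s., contradicting (ii).

(iii)$\Rightarrow$(iv). By Lemma \ref{div}(ii) we may assume $\E\nu<\infty$. We follow the method of de Acosta (1981). Take $p$ as in (iii), so that \eqref{tr} holds with $q=p$, and $n^{1/p}=O(a_n)$. We claim that
\begin{equation}\label{mean}
\max_{k\le2n}\E\|T_k(X^{(n)})\|=\E\|T_{2n}(X^{(n)})\|=o(a_n).
\end{equation}
The first equality follows from Jensen's inequality. Fix $m$ and $\delta>0$, and choose a finitely valued function $V$ of $X$ with $\E\|X^{(m)}-V\|^p\le\delta^p$. Since $V$ has finite-dimensional range, $\E\|T_{2n}(V)\|=O(\sqrt n)=o(a_n)$. Applying Lemma \ref{facts}(iv) to the centered versions of $X^{(m)}-V$ and $X^{(n)}-X^{(m)}$, and using \eqref{tr} for the latter, we obtain
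\[
\limsup_{n\to\infty}\frac{\E\|T_{2n}(X^{(n)})\|}{a_n}\le C_2\delta+C_2\big(\E(\nu I\{\nu>m\})\big)^{1/p},
\]
with $C_2$ independent of $m$ and $\delta$. This proves \eqref{mean}.

For independent square integrable $\B$-valued variables $V_i$ with partial sums $W_k$,
\[
{\rm Var}\,\|W_k\|\le4\sum_{i\le k}\E\|V_i\|^2,\qquad
\PP\Big(\max_{k\le N}\|W_k\|>3t\Big)\le3\max_{k\le N}\PP(\|W_k\|>t);
\]
see de Acosta (1981, Theorem 2.1) and Kwapie\'n and Woyczy\'nski (1992, Proposition 1.1.1). Together with \eqref{mean}, Chebyshev's inequality, and \eqref{tr}, these give, for $\epsilon>0$ and large $n$,
\[
\PP\Big(\max_{k\le2n}\|T_k(X^{(n)})\|>6\epsilon a_n\Big)\le\frac{96\,n\,\E\|X^{(n)}\|^2}{\epsilon^2a_n^2}
\le\frac{96C^2}{\epsilon^2}\,\E\Big(\nu\Big(\frac\nu n\Big)^{2/p-1}I\{\nu\le n\}\Big).
\]
Since $p<2$ and $\E\nu<\infty$, the right side is summable along $n=2^r$. So is $2n\PP(\nu>n)$. Thus a.s., for all large $n=2^r$ and all $n\le k\le2n$, we have $S_k(X)=S_k(X^{(n)})$ and
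\[
\|S_k-\gamma_k\|\le\|T_k(X^{(n)})\|+k\E\|X^{(k)}-X^{(n)}\|\le\big(6\epsilon+2n\PP(\nu>n)\big)a_k .
\]
Hence $(S_k-\gamma_k)/a_k\to0$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TC}]
Theorems \ref{TW} and \ref{TS} give (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. For $1\le p<2$, the space $\ell_p$ is of Rademacher type $r$ exactly when $r\le p$. If $\Lambda_{\mathcal K}(a)$ contains $r$, then it contains $[r,2)$. So $\ell_p$ has $\mathcal K(a)$ if and only if $p\in\Lambda_{\mathcal K}(a)$, and likewise for $\mathcal L(b)$. This gives (ii)$\Rightarrow$(iii).
\end{proof}

\section{Proof of Theorem 1.4}

In this section $H_r=a_{2^r}^2/2^r$ for $r\ge0$, and a random variable is called {\it simple} if it takes finitely many values. We need four lemmas. The first two concern the norming sequence, and the other two supply the components of a superposition.

\begin{lemma}\label{nondeg}
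Under the hypothesis of Theorem \ref{TN}{\rm (i)}, $a_n/\sqrt n\to\infty$, and every simple symmetric variable obeys the WLLN for $a$. Under the hypothesis of Theorem \ref{TN}{\rm (ii)},
\begin{equation}\label{exp}
\sum_{r=0}^\infty\exp(-\delta H_r)<\infty\qquad\forall\,\delta>0,
\end{equation}
and every simple symmetric variable obeys the SLLN for $a$.
\end{lemma}

\begin{proof}
Let $X$ be the variable in the hypothesis. Choose a linear functional $f$ of norm one and $K>0$ such that $\zeta=f(X)I\{|f(X)|\le K\}$ is not a.s.\ zero. Then $\E S_n(\zeta)^2=n\E\zeta^2$ and $\E S_n(\zeta)^4\le3n^2K^4$. The Paley--Zygmund inequality, contraction, and symmetry give $c\in(0,1)$ with
\[
\PP\big(f(S_n(X))>c\sqrt n\big)\ge c\qquad\mbox{for all }n\ge1.
\]
The WLLN for $X$ therefore forces $a_n/\sqrt n\to\infty$. Chebyshev's inequality then gives the WLLN for simple symmetric variables.

Suppose that $X$ obeys the SLLN, and fix $\delta>0$. If $1\le\delta H_r\le2^r$, let $j$ be the power of two in $(\delta H_r/2,\delta H_r]$. Splitting $S_{2^r}$ into $j$ blocks of equal length, we find
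\[
\PP\big(\|S_{2^r}\|>c\sqrt{\delta/2}\,a_{2^r}\big)\ge\PP\big(f(S_{2^r})>c\sqrt{j2^r}\big)\ge c^j\ge c^{\delta H_r}.
\]
By Lemma \ref{dyadic}, $c^{\delta H_r}$ is summable over these $r$. It is also summable over those with $\delta H_r>2^r$, and only finitely many $r$ have $\delta H_r<1$. As $\delta$ is arbitrary, \eqref{exp} follows. The last assertion comes from \eqref{exp}, Lemma \ref{dyadic}, and Hoeffding's inequality applied to each coordinate.
\end{proof}

\begin{lemma}\label{window}
Suppose that $H_r\to\infty$ and $q(a)\ge2$. For every integer $\ell\ge1$ there is an integer $s\ge\ell$ such that $H_r\ge H_s/2$ for all $r\ge s-\ell$.
\end{lemma}

\begin{proof}
Suppose that this fails for some $\ell$, and put $\tilde H_r=\min_{u\ge r}H_u$. Given $r$, take $s\ge r+\ell$ with $H_s=\tilde H_{r+\ell}$. Some $u\ge s-\ell\ge r$ has $H_u<H_s/2$, so $\tilde H_r<\tilde H_{r+\ell}/2$. In particular, the minimum defining $\tilde H_r$ is attained in $[r,r+\ell)$. Since $2^rH_r$ is nondecreasing, it follows that $H_r\le2^\ell\tilde H_r$. With $j=\ell(\ell+4)$ we get
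\[
H_{r+j}\ge\tilde H_{r+j}\ge2^{\ell+4}\tilde H_r\ge16H_r\qquad\mbox{for all }r.
\]
Put $\lambda=2^{j+1}$. For any $k\ge1$ choose $r$ with $k\le2^r<2k$. Then $a_{\lambda k}^2\ge a_{2^{r+j}}^2\ge16\cdot2^ja_{2^r}^2\ge8\lambda a_k^2$, which contradicts Lemma \ref{flat} with $p=2$.
\end{proof}

\begin{lemma}\label{wblock}
Suppose that $H_r\to\infty$, $q(a)\ge2$, and $\B$ is not isomorphic to a Hilbert space. For every $\epsilon\in(0,1)$ there are an integer $n\ge1/\epsilon$ and simple symmetric variables $Y,Y^*$ with $\|Y\|=\|Y^*\|$ such that
\[
\PP(Y\ne0)\le\epsilon,\qquad\sup_{N\ge1}\PP(\|S_N(Y)\|>\epsilon a_N)\le\epsilon,\qquad\PP(\|S_n(Y^*)\|>a_n)\ge c_0/2 .
\]
\end{lemma}

\begin{proof}
By the theorem of Kwapie\'n (1972), the ratio of $\E\|\sum g_ix_i\|^2$ to $\rho^2=\sum\|x_i\|^2$ can be made arbitrarily large, or arbitrarily small, by a choice of finitely many nonzero $x_i\in\B$. Consider the variable equal to each of $\pm\rho x_i/\|x_i\|$ with probability $\|x_i\|^2/(2\rho^2)$. It has norm $\rho$ and the same covariance as $\sum g_ix_i$. The variable $\rho Re$ has norm $\rho$ and the same covariance as $\rho ge$. Taking these two variables in the appropriate order and rescaling, we obtain simple symmetric $Z,Z^*$ of the same constant norm such that the centered Gaussian vectors $G,G^*$ with their covariances satisfy
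\[
\E\|G\|^2\le\epsilon^3/32,\qquad\E\|G^*\|^2=16 .
\]
Thus $\PP(\|G\|>\epsilon/4)\le\epsilon/2$ and, by Lemma \ref{facts}(iii), $\PP(\|G^*\|>2)\ge c_0$. All four variables take values in one finite-dimensional subspace $E$.

Let $\ell$ be a large integer. By Lemma \ref{window}, choose $s\ge2\ell$ with $H_r\ge H_s/2$ for $r\ge s-2\ell$. Put $k=2^{s-2\ell}$ and $n=2^s$. Rounding $N$ down to a power of two shows that
\begin{equation}\label{low}
a_N\ge\tfrac12\sqrt{NH_s}\quad\mbox{for }N\ge k,\qquad\mbox{while }a_n=\sqrt{nH_s}.
\end{equation}
Let $\eta$ be independent of $Z$ and $Z^*$, equal to $2^i\sqrt k$ with probability $4^{-i}/(\ell k)$ for $1\le i\le\ell$, and $0$ otherwise. Then $\E\eta^2=1$, $\eta\le\sqrt n$, and $\PP(\eta\ne0)\le1/(\ell k)$. Write $\eta_N=\eta I\{\eta\le\sqrt N\}$ and $\sigma_N^2=\E\eta_N^2\le1$. Summing geometric series gives, for every $N\ge1$,
\[
N\PP(\eta>\sqrt N)\le2/\ell,\qquad N^{-1/2}\sigma_N^3\le N^{-1/2}\E\eta_N^3\le2/\ell .
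\]
The variables $\eta_NZ$ and $\sigma_NG$ have mean zero and equal covariances. Let $f:E\to[0,1]$ be smooth with bounded third derivatives. Replace $\eta$ by $\eta_N$, and then exchange the $N$ summands one at a time for copies of $\sigma_NG$, using Taylor's formula (Lindeberg's method). This gives
\begin{equation}\label{lind}
\big|\E f\big(N^{-1/2}S_N(\eta Z)\big)-\E f(\sigma_NG)\big|\le C_f/\ell,
\end{equation}
where $C_f$ depends on $f$ and $Z$ but not on $N$, $\ell$, or $k$. The same holds for $Z^*$ and $G^*$.

Set $Y=\sqrt{H_s}\,\eta Z$ and $Y^*=\sqrt{H_s}\,\eta Z^*$. For $N<k$ we have $\PP(S_N(Y)\ne0)\le1/\ell$. For $N\ge k$, use \eqref{low} and \eqref{lind} with a fixed $f$ such that $I\{\|x\|>\epsilon/2\}\le f(x)\le I\{\|x\|>\epsilon/4\}$. Uniformly in $N$,
\[
\PP(\|S_N(Y)\|>\epsilon a_N)\le\PP(\|G\|>\epsilon/4)+O(1/\ell)\le\epsilon/2+O(1/\ell).
\]
Since $\sigma_n=1$, a fixed $f$ with $I\{\|x\|>2\}\le f(x)\le I\{\|x\|>1\}$ gives $\PP(\|S_n(Y^*)\|>a_n)\ge c_0-O(1/\ell)$. Finally $n\ge4^\ell$, so all the requirements are met for large $\ell$.
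\end{proof}

For the strong law we cannot prescribe how much each component contributes to the divergent series. The next lemma makes its contribution to the convergent series proportionally smaller.

\begin{lemma}\label{sblock}
Suppose that \eqref{exp} holds, $q(a)\ge2$, and $\B$ is infinite-dimensional. For every $\epsilon\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. For every integer $r_0\ge1$ there are a simple symmetric $Y$, a number $w\in\{\kappa,1\}$, and a finite set $A$ of integers greater than $r_0$ such that
\begin{equation}\label{sb}
\PP(Y\ne0)\le4^{-r_0},\qquad\sum_{r\in A}\PP\big(|S_{2^r}(R\|Y\|)|>a_{2^r}\big)\ge w,\qquad\Sigma(Y,\epsilon)\le\epsilon w .
\end{equation}
\end{lemma}

\begin{proof}
Define, in this order,
\[
K=\frac{32}\epsilon,\quad\delta=\frac{\epsilon^2}{8K},\quad\kappa=\frac12\Psi(\delta^{-1/2}),\quad M=\Big\lceil\frac8{\epsilon\kappa}\Big\rceil,\quad\kappa'=\frac12\Psi\big(\sqrt{M/\delta}\big)\le\kappa .
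\]
Take an integer $\ell\ge2r_0$ with
\[
2^{-\ell}\le\epsilon\kappa/4,\qquad2^{1-\ell/2}\le\kappa',\qquad\lfloor\ell/(2M+1)\rfloor\ge1/\kappa' .
\]
By Lemma \ref{window}, choose $s\ge4\ell$ with $H_r\ge H_s/2$ for $r\ge s-4\ell$. There are two cases.

{\it Case 1: the interval $[s-2\ell,s-\ell]$ contains $2M+1$ consecutive integers $r$ with $H_r>MH_s$.} Let $u$ be the middle one, and put $A=\{s\}$ and $w=\kappa$.

{\it Case 2: it does not.} Put $u=s-3\ell$, $w=1$, and $A=\{r\in[s-2\ell,s-\ell]:H_r\le MH_s\}$. This set has at least $1/\kappa'$ elements.

In both cases $u\ge s-3\ell\ge2r_0$, and $r\ge u+\ell$ for $r\in A$. Put $t=(\delta2^uH_s)^{1/2}$ and $\mu_r=2^{r-u}$. Let $d$ be an integer, to be chosen last. By the theorem of Dvoretzky (1961) there are unit vectors $e_1,\dots,e_d\in\B$ with
\begin{equation}\label{dv}
\Big\|\sum_{i\le d}\alpha_ie_i\Big\|\le2\Big(\sum_{i\le d}\alpha_i^2\Big)^{1/2}\quad\mbox{for all real }\alpha_i.
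\end{equation}
Let $Y=t\xi Re_U$, where $\xi,R,U$ are independent, $\xi$ is a Bernoulli variable with mean $2^{-u}$, and $U$ is uniform on $\{1,\dots,d\}$. Then $\|Y\|=t\xi$, and the first inequality in \eqref{sb} holds.

Since $a_{2^r}^2=t^2\mu_rH_r/(\delta H_s)$, inequality \eqref{BE} gives, for $r\in A$,
\[
\PP\big(|S_{2^r}(R\|Y\|)|>a_{2^r}\big)\ge\Psi\big(\sqrt{H_r/(\delta H_s)}\big)-\kappa' .
\]
The right side is at least $\kappa$ in Case 1 and at least $\kappa'$ in Case 2. This proves the second inequality.

For the third, put $K_r=2KH_r/H_s$ and
\[
\beta_r=\PP\big(4t^2S_{2^r}(\xi)>\epsilon^2a_{2^r}^2\big)=\PP\big(S_{2^r}(\xi)>K_r\mu_r\big).
\]
The variable $S_{2^r}(\xi)$ is binomial with mean $\mu_r$, so $\beta_r\le\PP(S_{2^r}(\xi)\ne0)\le\mu_r$. Hence $\sum_{r<s-4\ell}\beta_r\le2^{-\ell}\le\epsilon w/4$. For $r\ge s-4\ell$ we have $K_r\ge K\ge2$, and Chebyshev's inequality gives
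\[
\beta_r\le\min\{\mu_r,\ 4/(K_r^2\mu_r)\}.
\]
Splitting at $\mu_r=2/x$ shows that $\sum_r\min\{\mu_r,4/(x^2\mu_r)\}\le8/x$ for every $x>0$. In Case 2, the terms with $r\ge s-4\ell$ therefore sum to at most $8/K=\epsilon w/4$. In Case 1, those with $|r-u|\le M$ have $K_r\ge2KM$ and the others satisfy $\beta_r\le2^{-|r-u|}$, so they sum to at most
\[
\frac4{KM}+2^{1-M}\le\frac2M\le\frac{\epsilon w}4 .
\]
In both cases $\sum_r\beta_r\le\epsilon w/2$.

Outside an event of probability at most $4^r/d$, the first $2^r$ copies of $U$ are distinct, and then \eqref{dv} gives $\|S_{2^r}(Y)\|^2\le4t^2S_{2^r}(\xi)$. Also, a sum of $N$ independent mean zero vectors of Euclidean length at most $t$ has length exceeding $x$ with probability at most $2\exp(-x^2/(2Nt^2))$, in every dimension (Pinelis (1994, Theorem 3.5)). Using \eqref{dv} once more, we conclude that
\[
\PP(\|S_{2^r}(Y)\|>\epsilon a_{2^r})\le\min\Big\{\beta_r+\frac{4^r}d,\ 2\exp\Big(-\frac{\epsilon^2H_r}{8t^2}\Big)\Big\}.
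\]
The number $t$ does not depend on $d$. By \eqref{exp}, choose $r^*$ so that the exponential bounds for $r>r^*$ sum to at most $\epsilon w/4$. Then choose $d$ with $\sum_{r\le r^*}4^r/d\le\epsilon w/4$. This gives $\Sigma(Y,\epsilon)\le\epsilon w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TN}]
{\it Sufficiency.} If $\B$ has $\cW(a)$ or $\cS(a)$, then by Theorem \ref{TW} or \ref{TS} the corresponding law is equivalent to \eqref{tw} or \eqref{ts}, and so it is norm-determined.

Let $\B$ be isomorphic to a Hilbert space and let $X$ be symmetric. Then $S_n$ is distributed as $\sum_{i\le n}R_iX_i$. Given the $X_i$, the second moment of the norm of this sum lies between two constant multiples of $D_n=\sum_{i\le n}\|X_i\|^2$. By Chebyshev's inequality and Lemma \ref{facts}(iii), $X$ obeys the WLLN if and only if $D_n/a_n^2\to0$ in probability. This depends only on the distribution of $\|X\|$.

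Let $\B$ be finite-dimensional, and choose linear functionals $f_1,\dots,f_d$ with $\max_i|f_i(x)|\le\|x\|\le C\sum_i|f_i(x)|$. A symmetric $X$ obeys the SLLN if and only if each $f_i(X)$ does, that is, if and only if each $R|f_i(X)|$ does. The nonnegative variables $\xi$ for which $R\xi$ obeys the SLLN form a convex cone. By contraction and Lemma \ref{dyadic}, this cone contains every nonnegative variable dominated by one of its members. Hence $X$ obeys the SLLN if and only if $R\|X\|$ does.

\vskip 0.2cm

{\it Necessity when $q(a)<2$.} In this case the line $\mathbb Re$ has both $\cW(a)$ and $\cS(a)$. If a symmetric $X$ satisfies \eqref{tw} or \eqref{ts}, then $R\|X\|e$ obeys the corresponding law. If that law is norm-determined in $\B$, then $X$ obeys it too. So $\B$ has $\cW(a)$ or $\cS(a)$, respectively.

\vskip 0.2cm

{\it Necessity in {\rm (i)} when $q(a)\ge2$.} Suppose that $\B$ is not isomorphic to a Hilbert space. By Lemma \ref{nondeg}, we may take $n_j,Y_j,Y_j^*$ from Lemma \ref{wblock} with $\epsilon=2^{-j}$. Let $X$ and $X^*$ be the superpositions of the $Y_j$ and of the $Y_j^*$. By \eqref{sup}, their norms have the same distribution, and $\PP(\|S_{n_j}(X^*)\|>a_{n_j})\ge c_0/4$ with $n_j\to\infty$. So $X^*$ does not obey the WLLN. For each $m$, the simple variable $\sum_{j\le m}Y_j$ obeys it by Lemma \ref{nondeg}, while
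\[
\PP\Big(\Big\|\sum_{j>m}S_N(Y_j)\Big\|>2^{-m}a_N\Big)\le\sum_{j>m}\PP(\|S_N(Y_j)\|>2^{-j}a_N)\le2^{-m}
\]
for all $N$. Thus $X$ obeys the WLLN, which is therefore not norm-determined.

\vskip 0.2cm

{\it Necessity in {\rm (ii)} when $q(a)\ge2$.} Suppose that $\B$ is infinite-dimensional. We define $\epsilon_j,r_j,Y_j,w_j,A_j$ by induction on $j\ge1$. Let $V_j$ be the superposition of $Y_1,\dots,Y_{j-1}$, with $V_1=0$, and put
\[
\epsilon_j=2^{-1-\lfloor w_1+\dots+w_{j-1}\rfloor}.
\]
Since $V_j$ is simple, Lemmas \ref{nondeg} and \ref{dyadic} allow us to choose an integer $r_j\ge j$, greater than all earlier $r_i$ and all elements of the earlier $A_i$, with
\[
\sum_{r\ge r_j}\PP(\|S_{2^r}(V_j)\|>\epsilon_ja_{2^r})\le2^{-j}.
\]
Take $Y_j,w_j,A_j$ from Lemma \ref{sblock} with $\epsilon=\epsilon_j$ and $r_0=r_j$.

We have $\sum_jw_j=\infty$, for otherwise $\epsilon_j$ would be eventually constant and $w_j$ would be bounded away from zero. Hence $\epsilon_j\to0$. For each $m\ge1$, the $w_j$ with $\epsilon_j=2^{-m}$ have sum at most $2$, so $\sum_j\epsilon_jw_j\le2$.

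Let $X$ be the superposition of all the $Y_j$. Separating the components with index less than, equal to, and greater than $j$, we get
\[
\sum_{r_j\le r<r_{j+1}}\PP(\|S_{2^r}(X)\|>2\epsilon_ja_{2^r})\le2^{-j}+\epsilon_jw_j+2^{r_{j+1}}\sum_{i>j}4^{-r_i}\le2^{1-j}+\epsilon_jw_j .
\]
The right side is summable in $j$. So $\Sigma(X,\epsilon)<\infty$ for every $\epsilon>0$, and $X$ obeys the SLLN by Lemma \ref{dyadic}. On the other hand, $X^*=R\|X\|e$ is distributed as the superposition of the variables $R\|Y_j\|e$. The sets $A_j$ are disjoint, so \eqref{sup} and \eqref{sb} give $\Sigma(X^*,1)\ge\frac12\sum_jw_j=\infty$. Thus $X^*$ does not obey the SLLN, although $\|X^*\|=\|X\|$.
\end{proof}

\vskip 0.5cm

\noindent {\bf References}

\begin{enumerate}

\item Adler, A., Rosalsky, A., Taylor, R. L.: Strong laws of large numbers for weighted sums of random elements in normed linear spaces. Internat. J. Math. Math. Sci. {\bf 12}, 507--529 (1989).

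\item Aldous, D. J.: A characterisation of Hilbert space using the central limit theorem. J. London Math. Soc. (2) {\bf 14}, 376--380 (1976).

\item Bingham, N. H., Goldie, C. M., Teugels, J. L.: Regular Variation. Cambridge University Press, Cambridge (1987).

\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157--161 (1981).

\item Dvoretzky, A.: Some results on convex bodies and Banach spaces. Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960), 123--160 (1961).

\item Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. {\bf 360}, 6677--6693 (2008).

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257--262 (1946).

\item Hoffmann-J{\o}rgensen, J., Pisier, G.: The law of large numbers and the central limit theorem in Banach spaces. Ann. Probab. {\bf 4}, 587--599 (1976).

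\item Klass, M., Teicher, H.: Iterated logarithm laws for asymmetric random variables barely with or without finite mean. Ann. Probab. {\bf 5}, 861--874 (1977).

\item Kwapie\'n, S.: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Math. {\bf 44}, 583--595 (1972).

\item Kwapie\'n, S., Woyczy\'nski, W. A.: Random Series and Stochastic Integrals: Single and Multiple. Birkh\"auser, Boston (1992).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag, Berlin (1991).

\item Li, D., Liang, H.-Y.: A comparison theorem for the law of large numbers in Banach spaces. arXiv:1506.07596 (2015).

\item Li, D., Liang, H.-Y., Rosalsky, A.: A probability inequality for sums of independent Banach space valued random variables. arXiv:1703.07868 (2017a).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017b).

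\item Marcus, M. B., Woyczy\'nski, W. A.: Stable measures and central limit theorems in spaces of stable type. Trans. Amer. Math. Soc. {\bf 251}, 71--102 (1979).

\item Maurey, B., Pisier, G.: S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. {\bf 58}, 45--90 (1976).

\item Neri, M.: Oscillations in the strong law of large numbers for dependent processes on Banach spaces. arXiv:2612.18519 (2026).

\item Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. {\bf 22}, 1679--1706 (1994).

\end{enumerate}

\end{document}
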